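# Quasi-compactness without randomization in stationary Markovian decision problems

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

On a general state space, a stationary strategy has well-behaved average costs and bias when its transition probability is quasi-compact, that is, satisfies Doeblin's condition. Wijngaard [11] requires this of every strategy. In many problems only some strategies have the property, and the evident ones randomize or use a clock. On the unit square, for instance, let each of two actions redraw one coordinate uniformly. Neither action is quasi-compact, but their product and their average are. Can a deterministic stationary strategy always achieve the same, and at what price?

For a countable state space the first question is easy, since one only has to steer to a finite set. In general there may be no single state to steer to, and the condition must still hold from every initial state.

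The elimination of randomization goes back to Dvoretzky, Wald and Wolfowitz [6]. Feinberg and Piunovskiy [7] treat atomless discounted and uniformly absorbing problems; see also Dufour and Prieto-Rumeau [5]. Arapostathis and Yüksel [1] approximate average costs by deterministic strategies under recurrence and regularity conditions on the model. These results reproduce costs. Here ergodicity itself has to be reproduced. It is assumed for one strategy only, and the transitions may have atoms.

We consider standard Borel state and action spaces and bounded costs. At each state separately, the transition laws of the actions are assumed to have a common dominating measure. This covers countable action sets and transitions that are setwise continuous in the action. We prove the following.

- If a randomized stationary strategy is quasi-compact, so is a deterministic one with the same number of ergodic sets (Theorem 4). Under Wijngaard's product property, one quasi-compact product of strategies yields a quasi-compact stationary strategy (Corollary 5).
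- If the class of quasi-compact randomized stationary strategies has a sensitive optimal member, it has a deterministic one (Theorem 6).
- Suppose a randomized stationary strategy has finite mixing time $\tau$ and, in equilibrium, almost surely never revisits a state. Then a deterministic one matches its average costs within $\varepsilon$ and has mixing time $O(\tau\log(1/\varepsilon))$, with an absolute constant for costs in $[0,1]$ (Theorem 8). Both conclusions can fail if states are revisited.

The proofs first construct a strategy that works on a set of positive measure. It is then repaired at all other states by the splicing device of [11, Lemma 1].

## 1. Preliminaries

Let the state space $V$ and the action space $K$ be standard Borel. Let $p(u,a,\cdot)$ be a transition probability from $V\times K$ to $V$, and let $c(u,a)$ be bounded and measurable. Throughout we assume:

**(D)** For each $u$ there is a $\sigma$-finite measure $\lambda_u$ such that $p(u,a,\cdot)\ll\lambda_u$ for all $a$.

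No relation between the different $\lambda_u$ is required. If $K$ is countable, or is separable metric with $p(u,a,E)$ continuous in $a$, take $\lambda_u=\sum_i2^{-i}p(u,a_i,\cdot)$ for an enumeration or a dense sequence $(a_i)$.

A *mixed strategy* is a transition probability $\sigma$ from $V$ to $K$. A *pure strategy* is a measurable map $\alpha:V\to K$. Both are stationary. We write $P_\sigma,c_\sigma$ for the resulting transition probability and costs. A strategy is *in* a measurable set $\Gamma\subset V\times K$ if $\sigma(u,\Gamma_u)=1$ for all $u$.

We use the selection theorem of [2]: if $S\subset V\times K$ is measurable and $\sigma(u,S_u)>0$ for all $u$, then there is a pure strategy in $S$. For measurable densities, conditional laws and the representation of kernels by uniform variables, see [9].

A transition probability $P$ is *quasi-compact* if and only if there are a probability $\varphi$, an integer $n$ and an $\varepsilon>0$ such that
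$$\varphi(E)\le\varepsilon\quad\Longrightarrow\quad P^n(u,V\setminus E)\ge\varepsilon\ \text{ for all }u.$$
Hence $P$ is quasi-compact if one of its powers dominates a positive multiple of a quasi-compact transition probability.

The following facts are classical ([4, Ch. V], [8]). If $P$ is quasi-compact, the largest number $r$ of disjoint nonempty absorbing sets is finite. It is the *number of ergodic sets*. There are disjoint absorbing sets $S_1,\dots,S_r$, carrying invariant probabilities $\pi_1,\dots,\pi_r$, such that $N^{-1}\sum_{t<N}P^t$ converges in operator norm to a kernel $\Pi$. Each $\Pi(u,\cdot)$ is a convex combination of the $\pi_i$, and equals $\pi_i$ for $u\in S_i$.

The operator $D=(I-P+\Pi)^{-1}-\Pi$ is the Cesàro sum of $\sum_t(P^t-\Pi)$, and $D(I-P)=(I-P)D=I-\Pi$. For $P=P_\sigma$, the *average costs* are $g_\sigma=\Pi c_\sigma$ and the *bias* is $v_\sigma=Dc_\sigma$.

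We shall use one consequence repeatedly. Suppose $P'$ is also quasi-compact, has at most $r$ ergodic sets, and satisfies $P'(u,\cdot)\ll P(u,\cdot)$ for all $u$. Each $S_i$ is then absorbing for $P'$, so it carries exactly one invariant probability $\pi_i'$ of $P'$. Since $\pi_i'$ is the Cesàro limit of $\pi_iP'^t$,
$$\pi_i'\ll\pi_i. \tag{1}$$

**Likelihood ratios.** Fix a mixed strategy $\sigma$ in $\Gamma$ and put $Q=P_\sigma$. The set on which $dQ(u,\cdot)/d\lambda_u$ vanishes is $p(u,a,\cdot)$-null for $\sigma(u,\cdot)$-almost every $a$. For those $a$ we have $p(u,a,\cdot)\ll Q(u,\cdot)$. After shrinking $\Gamma$ we may therefore assume that
$$p(u,a,dy)=w(u,a,y)\,Q(u,dy),\qquad (u,a)\in\Gamma,$$
with $w$ finite and jointly measurable. By Fubini's theorem,
$$\int w(u,a,y)\,\sigma(u,da)=1 \tag{2}$$
for $Q(u,\cdot)$-almost every $y$. We set $w=1$ at the exceptional pairs $(u,y)$, so that (2) always holds.

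For a pure strategy $\chi$ in $\Gamma$, the law of a path $x_0,\dots,x_n$ under $\chi$ has density
$$W_\chi=\prod_{t<n}w(x_t,\chi(x_t),x_{t+1})$$
with respect to its law under $\sigma$.

**Random pure strategies.** Choose a measurable map $\psi$ with $\psi(u,\cdot)\in\Gamma_u$ such that $\psi(u,U)$ has law $\sigma(u,\cdot)$ when $U$ is uniform on $[0,1]$. Choose successively finer finite measurable partitions of $V$ that together separate points. Give the cells $A$ of the $j$-th partition independent uniform variables $U_A$, and put
$$\chi_j(u)=\psi(u,U_A),\qquad u\in A.$$
Expectation over the $U_A$ is denoted by $\mathbf E$. By (2),
$$\mathbf E\,W_{\chi_j}=1\quad\text{if }x_0,\dots,x_{n-1}\text{ lie in different cells.} \tag{3}$$

**Bridges.** Given an invariant probability $\pi$ of $Q$, let $\mathbf Q_n$ be the law of the stationary path $(X_0,\dots,X_n)$. Let $b_n(x,y;\cdot)$ be a version of its conditional law given $X_0=x$, $X_n=y$, carried by paths with these endpoints.

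The first lemma provides the repair. As in [11, Lemma 1], two strategies are spliced along the set where one value function exceeds the other. Here one of the functions is given a handicap.

**Lemma 1.** Let $\chi$ be a pure strategy in $\Gamma$, let $C\subset V$ be measurable, and let $0<\beta,\kappa<1$. Put $T=\min\{t\ge0:X_t\in C\}$, and $G_\rho(u)=E_u^\rho\beta^T$ for any strategy $\rho$. Let $H_t$ be the event that $G_\chi(X_s)<\kappa$ for some $s<t$. There is a pure strategy $\alpha$ in $\Gamma$ such that

i. $G_\alpha\ge\kappa G_\sigma$;

ii. $\alpha=\chi$ on $\{G_\chi\ge\kappa\}\supset C$, so the laws of $(X_0,\dots,X_t)$ under $\alpha$ and $\chi$ agree outside $H_t$.

Moreover,
$$P_u^\chi(H_t,\ X_t\in C)\le\kappa\beta^{-t}P_u^\chi(H_t). \tag{4}$$

*Proof.* Select a pure $\gamma$ in $\Gamma$ with $P_\gamma G_\sigma\ge QG_\sigma$. Let $\alpha=\chi$ on $\{G_\chi\ge\kappa G_\sigma\}$ and $\alpha=\gamma$ elsewhere. This gives ii.

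The function $G=\max(G_\chi,\kappa G_\sigma)$ equals $1$ on $C$ and satisfies $G\le\beta P_\alpha G$ outside $C$. Iteration gives $G\le G_\alpha$, and hence i.

From a state with $G_\chi<\kappa$, the probability under $\chi$ of reaching $C$ within $t$ steps is at most $\kappa\beta^{-t}$. The Markov property at the first visit to such a state gives (4). □

## 2. Existence of quasi-compact and sensitive optimal pure strategies

Let $\pi$ be a probability and $P$ a transition probability on $V$. Write $\pi^2,\pi^3$ for product measures, and $\pi\otimes P^n$ for $\pi(dx)P^n(x,dy)$. Let $f_n$ be the density of the part of $\pi\otimes P^n$ that is absolutely continuous with respect to $\pi^2$. Setting $f_n(x,\cdot)=0$ for a null set of $x$, we have $P^n(x,dy)\ge f_n(x,y)\pi(dy)$ for all $x$.

A triple of positive integers $(n_1,n_2,n_3)$ is a *triangle* for $P$ if
$$f_{n_1}(x,y)\,f_{n_2}(y,z)\,f_{n_3}(z,x)>0$$
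on a set of positive $\pi^3$-measure. A sufficient condition is:

$(*)$ There is a nonzero finite measure on $V^3$, absolutely continuous with respect to $\pi^3$, whose marginals on $(x,y)$, $(y,z)$, $(z,x)$ are absolutely continuous with respect to $\pi\otimes P^{n_1}$, $\pi\otimes P^{n_2}$, $\pi\otimes P^{n_3}$, respectively.

Indeed, a measure that is absolutely continuous with respect to both $\pi^2$ and $\pi\otimes P^n$ is carried by $\{f_n>0\}$.

The next lemma is a form of the classical construction of small sets [10].

**Lemma 2.** If $P$ has a triangle, there are $n\ge1$, $\delta>0$ and a set $C$ with $\pi(C)>0$ such that
$$P^n(x,\cdot)\ge\delta\,\pi(\cdot\mid C)\qquad\text{for all }x\in C.$$

*Proof.* For some $\eta>0$, the set $R$ on which all three densities are at least $\eta$ has positive measure. Approximating $R$ by finite disjoint unions of boxes, we find a box $A_1\times A_2\times A_3$ in which $R$ has relative measure greater than $2/3$.

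Let $C$ consist of the $x\in A_1$ whose section $R_x$ has relative measure greater than $2/3$ in $A_2\times A_3$. Then $\pi(C)>0$. For $x,x'\in C$, integration over $R_x\cap R_{x'}$ gives
$$\iint f_{n_1}(x,y)f_{n_2}(y,z)f_{n_3}(z,x')\,\pi(dy)\pi(dz)\ge\tfrac13\eta^3\pi(A_2)\pi(A_3).$$
Take $n=n_1+n_2+n_3$. □

A pure strategy cannot follow a path that requires two different actions in one state. We show that this conflict does not arise on a shortest triangle.

**Lemma 3.** Let $Q$ be quasi-compact and let $\pi$ be one of its invariant probabilities $\pi_i$. If $\pi$ has no atoms, there is a pure $\chi$ in $\Gamma$ such that $P_\chi$ has a triangle with respect to $\pi$.

*Proof.* Write $q_n$ for the densities $f_n$ of $Q$. The averages $N^{-1}\sum_{n=1}^N\pi\otimes Q^n$ converge to $\pi^2$ in total variation. For large $N$, the function $\sum_{n\le N}q_n$ is therefore positive on a set of $\pi^2$-measure greater than $2/3$. It is then positive at all of $(x,y),(y,z),(z,x)$ on a set of positive $\pi^3$-measure. So $Q$ has a triangle. Choose one with $n_1+n_2+n_3$ minimal.

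Take independent *corners* $Y_1,Y_2,Y_3$ with law $\pi$. Given the corners, join $Y_i$ to $Y_{i+1}$, indices modulo 3, by independent *sides* with laws $b_{n_i}(Y_i,Y_{i+1};\cdot)$. Let $\Lambda$ be the law of this closed walk, restricted to the event $\prod_iq_{n_i}(Y_i,Y_{i+1})>0$. Then $\Lambda\ne0$. Since $q_n\pi^2\le\pi\otimes Q^n$, we have under $\Lambda$
$$\operatorname{law}(\text{side }i,\ \text{opposite corner})\ll\mathbf Q_{n_i}\times\pi. \tag{5}$$

We claim that the $n_1+n_2+n_3$ states of the walk are distinct, $\Lambda$-almost everywhere. By (5), a state on a side and the opposite corner have a joint law that is absolutely continuous with respect to $\pi^2$. They are therefore distinct. In particular the corners are distinct. Two cases remain.

*Two states on one side.* Suppose the states at times $s<t$ of side 1 coincide on an event $H$ with $\Lambda(H)>0$. Then $t-s<n_1$. By the Markov property,
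$$\mathbf Q_{n_1}\big((X_0,X_{n_1})\in\cdot\,,\ X_s=X_t\big)\le\pi\otimes Q^{n_1-(t-s)}.$$
The law of the corners on $H$ thus satisfies $(*)$ for $(n_1-t+s,n_2,n_3)$. This contradicts minimality.

*Interior states on two sides.* By cyclic symmetry, let these be the state $Z$ at time $s$ of side 1 and the state $Z'$ at time $t$ of side 2. Suppose that $H=\{Z=Z'\}$ has positive measure.

By (5) for side 1, the law of $(Y_1,Z,Y_3)$ is absolutely continuous with respect to $(\pi\otimes Q^s)\times\pi$. On $H$ we have $(Y_1,Z)=(Y_1,Z')$. By (5) for side 2, this pair avoids the $\pi^2$-null set that carries the singular part of $\pi\otimes Q^s$. Hence the law of $(Y_1,Z,Y_3)$ on $H$ is absolutely continuous with respect to $\pi^3$. Its three pair marginals are absolutely continuous with respect to
$$\pi\otimes Q^s,\qquad\pi\otimes Q^{n_2-t},\qquad\pi\otimes Q^{n_3}.$$
So $(s,n_2-t,n_3)$ is a shorter triangle, again a contradiction. The claim follows.

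For large $j$, the states of the walk lie in different cells on a set of positive $\Lambda$-measure. By (3) and Fubini's theorem, some realization $\chi$ of $\chi_j$ has $\Lambda(W_\chi>0)>0$, where $W_\chi$ is taken along the whole walk. On the event $\{W_\chi>0\}$, the law of side $i$ is absolutely continuous with respect to $W_\chi\mathbf Q_{n_i}$, which is the law of the $\chi$-path started from $\pi$. Thus $(*)$ holds for $P_\chi$. □

**Theorem 4.** Assume (D). Let $\sigma$ be a mixed strategy in $\Gamma$ such that $P_\sigma$ is quasi-compact, with $r$ ergodic sets. Then there is a pure strategy $\alpha$ in $\Gamma$ such that $P_\alpha$ is quasi-compact, with $r$ ergodic sets. Its invariant probabilities satisfy $\pi_{\alpha,i}\ll\pi_i$ for $i=1,\dots,r$.

*Proof.* For each $i$ we choose a pure $\chi^i$ in $\Gamma$, a set $C_i\subset S_i$ with $\pi_i(C_i)>0$, and numbers $n_i\ge0$, $\delta_i>0$ such that
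$$P_{\chi^i}^{n_i}(u,\cdot)\ge\delta_i\varphi_i\quad(u\in C_i),\qquad\varphi_i=\pi_i(\cdot\mid C_i).$$
If $\pi_i$ has no atoms, use Lemmas 3 and 2. If it has an atom $z$, take $C_i=\{z\}$, $n_i=0$ and $\delta_i=1$.

Let $\chi$ be a pure strategy in $\Gamma$ that equals $\chi^i$ on $S_i$. The sets $S_i$ are absorbing for every strategy in $\Gamma$, so these inequalities hold for $\chi$.

Apply Lemma 1 with $C=\bigcup_iC_i$, $\beta=1/2$, and $\kappa$ so small that $\kappa2^{n_i}\le\delta_i/4$ for all $i$. By ii and (4),
$$P_\alpha^{n_i}f(u)\ge\delta_i\big(\varphi_if-\tfrac14\big),\qquad u\in C_i,\quad0\le f\le1. \tag{6}$$
The Cesàro averages of $Q$ converge uniformly and every $\pi_i$ charges $C$, so $\inf G_\sigma>0$. By i, there are $N$ and $\delta>0$ with
$$P_u^\alpha(T\le N)\ge\delta\qquad\text{for all }u\in V. \tag{7}$$

Put $M=N+\max_in_i$. Let $\varphi$ be the average of the probabilities $\varphi_iP_\alpha^s$ over $i\le r$ and $0\le s\le M$. If $\varphi(E)$ is small enough, each of them gives $E$ mass at most $1/4$. Apply the Markov property at $T$, then (6) with $f=P_\alpha^s1_{V\setminus E}$. Together with (7) this gives
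$$P_\alpha^M(u,V\setminus E)\ge\tfrac12\delta\min_i\delta_i\qquad\text{for all }u.$$
So $P_\alpha$ is quasi-compact.

By (7), every nonempty absorbing set $S$ of $P_\alpha$ meets some $C_i$, and then $\varphi_i(S)\ge3/4$ by (6). There are therefore at most $r$ disjoint such sets. The remaining assertions follow from the argument for (1). □

A family $\{P_\alpha\}$ has the *product property* [11] if, for any two members and any measurable $F$, some member agrees with the first on $F$ and with the second outside $F$.

**Corollary 5.** Let $\{P_\alpha\}$ be any family of transition probabilities on a standard Borel space with the product property. If some finite product or finite convex combination of its members is quasi-compact, then some member is quasi-compact.

*Proof.* Regard the finitely many members involved as actions, so that (D) holds, and let $\sigma$ choose among them uniformly. A power of $P_\sigma$ dominates a positive multiple of the given product or combination. Hence Theorem 4 applies. By the product property, the resulting pure strategy belongs to the family. □

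**Remark.** If $K$ is finite, the $n$-step transition probability of any history-dependent randomized policy is at most $|K|^nP_\sigma^n$, with $\sigma$ uniform. So if one such $n$-step transition probability is quasi-compact, a pure stationary strategy is quasi-compact too.

Let $\mathcal M$ be the class of quasi-compact mixed strategies in a given set $\Gamma$. A member is *average optimal* if it minimizes $g$ over $\mathcal M$ at every state. It is *sensitive optimal* if it also minimizes $v$ at every state among the average optimal members.

**Theorem 6.** Assume (D). If $\mathcal M$ has an average optimal member, it has a pure one. If $\mathcal M$ has a sensitive optimal member, it has a pure one.

*Proof.* Let $\sigma$ be average optimal, with average costs $g$ and bias $v$, and put $\hat v=-Dv$. Shrink $\Gamma$ as in Section 1. On $V\times K$ define
$$e_1=pg-g,\qquad e_2=c-g+pv-v,\qquad e_3=-v+p\hat v-\hat v.$$
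Each $e_l$ has $\sigma$-mean zero at every state. Let $B_l$ be the set of states at which $e_l<0$ with positive $\sigma$-probability. Outside $B_l$, the function $e_l$ vanishes $\sigma$-almost surely.

Select a pure $\gamma$ in the current $\Gamma$ with $e_l(u,\gamma(u))<0$ on $B_l$. The *$l$-th perturbation* $\sigma'$ equals $\frac12(\sigma+\delta_\gamma)$ on $B_l$ and $\sigma$ elsewhere. Primes denote its quantities, and $e_l'$ is the $\sigma'$-mean of $e_l$. Thus $e_l'<0$ on $B_l$ and $e_l'=0$ elsewhere.

We have $Q'\ge Q/2$ and $Q'(u,\cdot)\ll Q(u,\cdot)$. So $\sigma'\in\mathcal M$, and it has the same absorbing sets as $\sigma$. By (1), used in both directions, $\pi_i'$ is equivalent to $\pi_i$.

Take $l=1$. Since $g$ is constant on each $S_i$, the set $B_1$ misses them all, and $g'=g$ on their union. As $Q'g\le g$,
$$g'=\Pi'g\le Q'g=g+e_1'.$$
Optimality forces $B_1=\emptyset$. Shrink $\Gamma$ so that $e_1=0$ on it.

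Every quasi-compact strategy $\sigma'$ in $\Gamma$ now satisfies $Q'g=g$ and $c'=g+(I-Q')v+e_2'$. Also $\Pi'e_3'=-\Pi'v$. Hence
$$g'=g+\Pi'e_2',\qquad v'=v+\Pi'e_3'+D'e_2'. \tag{8}$$
The second perturbation shows that $\pi_i(B_2)=0$ for all $i$. Shrink $\Gamma$ so that $e_2=0$ on it at all states outside $B_2$. The pure strategy of Theorem 4 then has average costs $g$, by (8).

Now let $\sigma$ be sensitive optimal. The second perturbation is average optimal. Its $e_2'$ and $e_3'$ vanish outside $B_2$, so $\Pi'e_2'=\Pi'e_3'=0$. By (8),
$$v'=v+\sum_{t\ge0}Q'^te_2'\le v+e_2'.$$
Hence $B_2=\emptyset$, and $e_2=0$ on $\Gamma$.

The third perturbation now has $g'=g$ and $v'=v+\Pi'e_3'$. Therefore $\pi_i(B_3)=0$ for all $i$. Shrink $\Gamma$ so that $e_3=0$ on it at all states outside $B_3$, and apply Theorem 4. By (8), the resulting pure strategy has average costs $g$ and bias $v$. □

## 3. Mixing time and average costs

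Put $d(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The *mixing time* $\tau(P)$ is the least $t\ge1$ such that
$$d\big(P^t(u,\cdot),P^t(u',\cdot)\big)\le\tfrac12\qquad\text{for all }u,u'.$$
It is finite exactly when $P$ is uniformly ergodic. The invariant probability $\pi$ is then unique, and $d(P^{l\tau(P)}(u,\cdot),\pi)\le2^{-l}$.

In general Theorem 4 can preserve neither the average costs nor uniform ergodicity.

**Example.** On $V=[0,1]$, let one action stay put at cost 0 and another jump to a uniform point at cost 1. Jumping with a small constant probability is uniformly ergodic and has arbitrarily small average costs. A quasi-compact pure strategy can stay put at only finitely many states. Its average costs are 1 at all the others.

Next, take two deterministic cycles of lengths 2 and 3 with one common state, where the action selects the cycle. A proper mixture is uniformly ergodic, but both pure strategies are periodic.

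In both examples states are revisited. We say that a uniformly ergodic $Q$ has *no returns* if
$$Q^t(u,\{u\})=0\qquad\text{for all }t\ge1\text{ and }\pi\text{-almost all }u.$$
Then $\pi$ has no atoms, and the states of a stationary path are almost surely distinct. The transitions may still have atoms, as when an irrational rotation is mixed with uniform jumps.

The next lemma shows that the middle of a long path under $\chi_j$ behaves as if the actions were drawn afresh from $\sigma$. It uses a second moment over two paths, a device familiar from random environments [3].

**Lemma 7.** Let $Q$ be uniformly ergodic with no returns, and let $d(Q^m(u,\cdot),\pi)\le\theta$ for all $u$. For $\chi=\chi_j$ put
$$\mu=\pi P_\chi^m,\qquad\Delta(u)=d\big(P_\chi^{3m}(u,\cdot),\mu\big).$$
Then, as $j\to\infty$,

i. $\limsup\mathbf E\,[\pi P_\chi^s\Delta]\le3\theta$ for every fixed $s\ge0$;

ii. $\mu c_\chi\to g_\sigma$ in probability.

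*Proof.* Let $q=\min(1,q_m)$, with $q_m$ as in Section 2. The measure $q(x,y)\pi(dx)\pi(dy)b_m(x,y;\cdot)$ on paths is at most $\mathbf Q_m$ and has mass at least $1-\theta$.

Fix $L\ge1$. Put $\tilde w=\min(w,L)$ and $\bar w(u,y)=\int\tilde w(u,a,y)\,\sigma(u,da)\le1$. Let $\tilde W$ and $\bar W$ be the corresponding products along a path, with the actions of $\chi$ in $\tilde W$. Define
$$h(x,y)=q(x,y)\int\tilde W\,db_m(x,y;\cdot),\qquad\bar h(x,y)=q(x,y)\int\bar W\,db_m(x,y;\cdot).$$
We regard these as kernels with respect to $\pi$, and write composition as juxtaposition.

For almost every $x$ we have $h(x,y)\pi(dy)\le P_\chi^m(x,dy)$, and also $\bar h\le1$. Hence, as measures,
$$hhh(x,\cdot)\le P_\chi^{3m}(x,\cdot),\qquad h\bar hh(x,\cdot)\le\pi h\le\mu.$$
With $R=h(h-\bar h)h$, it follows that
$$1-\Delta(x)\ge hhh1(x)-\int|R(x,y)|\,\pi(dy).$$
Let $\tilde\nu$ be the law of $X_s$ under $\tilde W\mathbf Q_s$. Then $\tilde\nu\le\pi P_\chi^s$ and $\tilde\nu\le L^s\pi$, so
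$$1-\pi P_\chi^s\Delta\ge\tilde\nu hhh1-L^s\|R\|_{L^2(\pi^2)}. \tag{9}$$

We first show that $\mathbf E\|R\|_{L^2(\pi^2)}^2\to0$. The squared norm is an integral over two paths $\omega_1\omega_2\omega_3$ and $\omega_1'\omega_2'\omega_3'$. Each consists of three blocks of length $m$, and the two paths have common initial and final states. The six block endpoints are independent with law $\pi$. Given these, the blocks are independent bridges, each weighted by its factor $q\le1$. The integrand is
$$\tilde W(\omega_1)\,(\tilde W-\bar W)(\omega_2)\,\tilde W(\omega_3)\;\tilde W(\omega_1')\,(\tilde W-\bar W)(\omega_2')\,\tilde W(\omega_3').$$

Dropping factors $q$ gives two bounds. The law of $\omega_1\omega_2\omega_3$ is at most $\mathbf Q_{3m}$, so its states are distinct. The law of $(\omega_2,\ \omega_1'\omega_2'\omega_3')$ is at most $\mathbf Q_m\times\mathbf Q_{3m}$, so these two paths have no state in common.

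Thus, for almost every configuration and all large $j$, each step of $\omega_2$ starts in a cell in which no other step starts. Then $\tilde W(\omega_2)$ is independent of the other factors and has mean $\bar W(\omega_2)$, so the integrand has expectation zero. Since it is bounded by $L^{6m}$, we obtain $\mathbf E\|R\|_{L^2(\pi^2)}^2\to0$.

Next, $\tilde\nu hhh1$ is the integral of $\tilde W$ against the measure obtained from $\mathbf Q_{s+3m}$ by thinning each of its last three blocks as above. This measure has mass at least $1-3\theta$. The states of almost every path are distinct, so $\mathbf E[\tilde\nu hhh1]$ converges to the integral of $\bar W$. By (2), $\bar W\uparrow1$ as $L\to\infty$. Letting first $j$ and then $L$ tend to infinity in (9) proves i.

For ii, write $(\mu c_\chi)^2$ as an integral over two independent paths $\omega,\omega'$ with law $\mathbf Q_m$, weighted by $W_\chi(\omega)W_\chi(\omega')$. Let $N_j$ be the set on which all $2m+2$ states lie in different cells. Its measure tends to 1. On $N_j$ the expected weight is 1, and the expected integrand is $c_\sigma(x_m)c_\sigma(x_m')$. The total weight is 1, so the contribution from outside $N_j$ tends to zero. Hence $\mathbf E(\mu c_\chi)^2\to g_\sigma^2$. The same argument with one path gives $\mathbf E\,\mu c_\chi\to g_\sigma$. □

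**Theorem 8.** There is an absolute constant $C_0$ with the following property. Assume (D), and let $\sigma$ be a mixed strategy in $\Gamma$ such that $P_\sigma$ is uniformly ergodic with no returns. Let $0<\varepsilon\le1/2$, and let finitely many cost functions with values in $[0,1]$ be given. Then there is a pure strategy $\alpha$ in $\Gamma$ such that
$$\tau(P_\alpha)\le C_0\,\tau(P_\sigma)\log(1/\varepsilon)$$
and $|g_\alpha-g_\sigma|\le\varepsilon$ for each of these cost functions.

*Proof.* Put
$$\eta=\varepsilon/2400,\qquad\theta=\eta^2/40,\qquad m=\tau(Q)\lceil\log_2(1/\theta)\rceil,\qquad n=3m.$$
With the notation of Lemma 7, let $a_s=\pi P_\chi^s\Delta$ and
$$Z=a_0+a_m+\frac2n\sum_{t<2n}a_t.$$
Then $\limsup\mathbf EZ\le18\theta<\eta^2/2$. By Markov's inequality and Lemma 7 ii, we can fix a realization $\chi$ with $Z\le\eta^2$ and $|\mu c_\chi-g_\sigma|\le\eta$ for each cost function.

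Let $C=\{\Delta\le\eta\}$. Since $a_0=\pi\Delta$ and $a_m=\mu\Delta$, both $\pi(C)$ and $\mu(C)$ are at least $1-\eta$.

Convexity gives $d(\pi P_\chi^{t+n},\mu)\le a_t$, and therefore $d(\mu P_\chi^s,\mu)\le a_t+a_{t+s}$. Averaging over $0\le t<n$ shows that $d(\mu P_\chi^s,\mu)\le\eta^2$ for all $s\le n$. Consequently, for $u\in C$ and $n\le t\le2n$,
$$d\big(P_\chi^t(u,\cdot),\mu\big)\le2\eta,\qquad P_\chi^t(u,C)\ge1-3\eta. \tag{10}$$

Apply Lemma 1 with $\beta=2^{-1/(2n)}$ and $\kappa=1/4$ to obtain $\alpha$. For $u$ and $t$ as in (10), inequality (4) gives
$$\tfrac12P_u^\chi(H_t)\le P_u^\chi(X_t\notin C)\le3\eta.$$
Thus $d(P_\alpha^t(u,\cdot),\mu)\le8\eta$ and $P_\alpha^t(u,C)\ge1-9\eta$. Any time between $n$ and $9n$ is a sum of at most eight times between $n$ and $2n$. Hence
$$d\big(P_\alpha^t(u,\cdot),\mu\big)\le72\eta\le\tfrac14,\qquad u\in C,\quad n\le t\le9n. \tag{11}$$

For every $u\in V$ we have $G_\sigma(u)\ge\beta^m(1-\eta-\theta)\ge1/2$, and so $G_\alpha(u)\ge1/8$. Since $\beta^{8n}=1/16$,
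$$P_u^\alpha(T\le8n)\ge\tfrac1{16}.$$
Conditionally on this event, the law of $X_{9n}$ is within $1/4$ of $\mu$, by (11). It follows that
$$d\big(P_\alpha^{9n}(u,\cdot),P_\alpha^{9n}(u',\cdot)\big)\le\tfrac{31}{32}\qquad\text{for all }u,u'. \tag{12}$$
As $(31/32)^{22}<1/2$, we obtain $\tau(P_\alpha)\le594m$. This is the required bound.

Finally, (11) and $\mu(C)\ge1-\eta$ give $d(\mu P_\alpha^{9n},\mu)\le73\eta$. By (12), $d(\pi_\alpha,\mu)\le32\cdot73\eta$. Since $\alpha=\chi$ on $C$,
$$|g_\alpha-g_\sigma|\le32\cdot73\eta+\eta+\eta\le\varepsilon.\qquad\square$$

For a single cost function nothing has to be lost, if the bound on the mixing time is given up.

**Corollary 9.** Assume (D). If $\sigma$ is in $\Gamma$ and $P_\sigma$ is uniformly ergodic with no returns, there is a uniformly ergodic pure strategy $\alpha$ in $\Gamma$ with $g_\alpha\le g_\sigma$.

*Proof.* Use the notation of the proof of Theorem 6. Now $g$ is constant, so $e_1=0$ and (8) holds.

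If $\pi(B_2)>0$, the second perturbation has strictly smaller average costs. It is uniformly ergodic, since $Q'\ge Q/2$. It has no returns, since its transitions and invariant probability are equivalent to those of $Q$. Rescale the costs to $[0,1]$ and apply Theorem 8 to it with $\varepsilon$ small.

If $\pi(B_2)=0$, shrink $\Gamma$ so that $e_2=0$ on it outside $B_2$, and apply Theorem 8 to $\sigma$. Then $g_\alpha=g_\sigma$ by (1) and (8). □

Condition (D) cannot be omitted from Theorem 8. Let $V=K=[0,1]$, let the next state be the chosen action, and let $c(u,a)=1_{\{a=u\}}$. The uniform mixed strategy has mixing time 1, no returns, and average costs 0. A uniformly ergodic pure strategy ends in a fixed point and has average costs 1. We leave open whether Theorem 4 holds without (D).
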